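\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\egen}{\epsilon_{\mathrm{gen}}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Sharp Generalization Bounds for Adversarial Diffusion Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability arguments are widely used to explain robust overfitting. For adversarial training of convex losses under the \emph{diffusion strategy}, they bound the extra generalization error by $O(\epsilon\mu T)$, where $\epsilon$ is the perturbation radius, $\mu$ the step-size and $T$ the number of iterations. Under the same assumptions, we reduce this term to the smaller of $\epsilon\mu\sqrt T$ and $\epsilon^2(\mu\sqrt T+\mu^2T)$, for every agent and every graph. The price of small perturbations is therefore \emph{quadratic} in $\epsilon$, although the worst-case stability of the algorithm is linear in $\epsilon$. We also prove a lower bound on the generalization gap itself. It matches the upper bound up to absolute constants on every strongly connected graph with self-loops, once training is long enough to visit the data and cross the network. As a consequence, $K$ agents with $N$ samples each attain excess risk $O(1/\sqrt{KN})$, and robustness adds only $O(\epsilon^4K^2N^2)$ iterations.
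\end{abstract}

\section{Introduction}

A model is trained on a finite sample and then judged on new data. The difference between its risks in the two situations is its \emph{generalization gap}. For an iterative method, one would like to know how this gap depends on the step-size, the training time and the amount of data.

\emph{Algorithmic stability} addresses this question by measuring how far the output moves when one sample is replaced \cite{be,lei-ying}. For stochastic gradient descent on $N$ samples with smooth convex losses, it gives a gap of order $\mu T/N$ \cite{hardt}. Nonsmooth losses add a term of order $\mu\sqrt T$ \cite{bassily}, and this term reflects actual overfitting \cite{amir,livni,rapid}.

Adversarial training, which is prone to overfitting \cite{rice}, lies between these two cases: maximizing a smooth loss over perturbations of size $\epsilon$ creates gradient jumps of size $O(\epsilon)$. The nonsmooth theory applies, but its bound does not improve as $\epsilon\to0$ \cite{xing}. Xiao et al.\ \cite{xiao} obtained an additional term $O(\epsilon\mu T)$, together with a lower bound $\Omega(\epsilon\mu\sqrt T)$ on stability. Their results leave open the correct power of $T$, and also whether the generalization gap is as large as the instability. The additional term can be avoided by changing the algorithm \cite{xiao24}; our interest is in the unmodified method.

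Over networks, the smooth convex bound holds for any topology, with $N$ replaced by the total sample size $KN$ \cite{richards,lebars}. Recent nonsmooth bounds, derived for the consensus form of the recursion, contain $\mu\sqrt T$ multiplied by a factor that diverges as the spectral gap closes \cite{zeng,markov}. Adversarial diffusion training was proposed in \cite{cao}. The work closest to ours is by Hosseini, Cao and Sayed \cite{hcs}, whose main theorem states, in the notation introduced below, that
\begin{equation}\label{eq:old}
|\egen|\le 2L_w\Big(L_{wx}\epsilon+\frac{L_w}{KN}\Big)\sum_{n=1}^T\mu_n .
\end{equation}
They leave the role of the topology as an open direction.

We determine the worst-case order of this gap for multi-pass training. Our contributions are the following.
\begin{enumerate}
\item We replace the term $\epsilon\mu T$ in \eqref{eq:old} by $\min\{\epsilon\mu\sqrt T,\ \epsilon^2(\mu\sqrt T+\mu^2T)\}$ (Theorem~\ref{thm:upper}). The first expression settles, for adversarial losses, the power of $T$ left open in \cite{xiao}. For small $\epsilon$, the second lies below the stability lower bound of that paper. No spectral gap is needed.
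\item We prove a matching lower bound on the gap (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). The topology enters both bounds through the number of agents within a given distance. We also show that the usual bound, Lipschitz constant times model stability, cannot give the quadratic dependence on $\epsilon$.
\item We obtain excess risk $O(1/\sqrt{KN})$ for every $\epsilon$ (Theorem~\ref{thm:excess}). The trade-off based on \eqref{eq:old} stops at order $\sqrt\epsilon$, regardless of the amount of data.
\end{enumerate}

\section{Problem Setting}

We use the model of \cite{hcs}. There are $K$ agents and a nonnegative combination matrix $A=[a_{\ell k}]$ whose columns sum to one. Double stochasticity is needed only in Section~\ref{sec:trade}. Agent $k$ holds $N$ samples $z_{k,i}=(x_{k,i},y_{k,i})$ from a distribution $\mathcal D_k$. All $m\triangleq KN$ samples are independent, and together they form the dataset $S$. Norms are Euclidean. The adversarial loss of a model $w\in\mathbb R^M$ at $z=(x,y)$ is
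\begin{equation}
g_k(w;z)\triangleq\max_{\|\delta\|\le\epsilon}Q_k(w;x+\delta,y),
\end{equation}
which we assume to be integrable in $z$. The population and empirical robust risks are
\begin{equation}
R(w)\triangleq\frac1K\sum_{k=1}^KR_k(w),\qquad
R_k(w)\triangleq\E_{z\sim\mathcal D_k}\,g_k(w;z),\qquad
R_S(w)\triangleq\frac1m\sum_{k=1}^K\sum_{i=1}^Ng_k(w;z_{k,i}).
\end{equation}
The agents are weighted equally, as they are in the stability definition behind \eqref{eq:old}.

Starting from deterministic models $w_{k,0}$, the agents run the adapt-then-combine recursion
\begin{align}
\phi_{k,n}&=w_{k,n-1}-\mu_n\xi_{k,n},\qquad \xi_{k,n}\in\partial g_k(w_{k,n-1};z_{k,i_{k,n}}),\label{eq:adapt}\\
w_{k,n}&=\sum_{\ell=1}^K a_{\ell k}\phi_{\ell,n},\label{eq:combine}
\end{align}
with step-sizes $\mu_n>0$. The subgradient is a fixed measurable function of the current model and sample. When the inner maximizer is unique, as assumed in \cite{hcs}, it is the gradient. The indices $i_{k,n}$ are independent of $S$ and otherwise arbitrary, which covers uniform sampling, reshuffling and cyclic passes.

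Agent $k$ returns a fixed convex combination $F_k(S)\triangleq\sum_{t=0}^T\omega_tw_{k,t}$ of its iterates, for example the last one. Its generalization gap is
\begin{equation}
\egen\triangleq\E\big[R(F_k(S))-R_S(F_k(S))\big],
\end{equation}
where the expectation is over the data and the indices.

Our bounds use the following summaries of the step-sizes and of the graph. Let $\dist(j,k)$ be the least $t\ge0$ with $[A^t]_{jk}>0$, or $\infty$ if there is none. Put
\begin{equation}
s_1\triangleq\sum_{n=1}^T\mu_n,\quad
s_2\triangleq\Big(\sum_{n=1}^T\mu_n^2\Big)^{1/2},\quad
\nu_k(t)\triangleq\frac{|\{j:\dist(j,k)\le t\}|}{K},\quad
p_k\triangleq\nu_k(T)\min\Big\{1,\frac TN\Big\}.
\end{equation}
Given the indices, let $U$ be the set of pairs $(j,i)$ such that $\dist(j,k)\le T$ and agent $j$ draws its $i$-th sample during the first $T$ iterations. Then $F_k$ depends only on the samples in $U$, and $|U|\le p_km\le m$.

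\section{Stability Analysis}

The argument has four steps. We (i) split the adversarial loss into a smooth part and a small remainder, (ii) construct a non-expansive update that shadows the adversarial one, (iii) deduce that the true iterates stay near a stable reference trajectory, and (iv) expand the gap around that trajectory and show that the first-order term nearly cancels. The proofs are in Appendices~\ref{app:lemmas} and~\ref{app:upper}.

The conditions on the losses are those of \cite{hcs,xiao}.

\begin{assumption}[\textbf{Convex and smooth losses}]\label{as}
Each $Q_k(w;x,y)$ is convex and $L_w$-Lipschitz in $w$. Its gradient $\nabla_wQ_k(w;x,y)$ is $L_{ww}$-Lipschitz in $w$ and $L_{wx}$-Lipschitz in $x$.
\end{assumption}

\noindent We measure the strength of the adversary by
\begin{equation}
\rho\triangleq\min\{L_{wx}\epsilon,\ L_w\}.
\end{equation}

\begin{lemma}[\textbf{Splitting the adversarial loss}]\label{lem:split}
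The function $g_k(\cdot;z)$ is convex and $L_w$-Lipschitz. There is a convex, $L_w$-Lipschitz function $q_k(\cdot;z)$ with $L_{ww}$-Lipschitz gradient such that $g_k(\cdot;z)-q_k(\cdot;z)$ is $\rho$-Lipschitz.
\end{lemma}

For $g=g_k(\cdot;z)$ and a step-size $\mu$, set $\lambda=2\mu/3$ and consider the Lasry--Lions regularization \cite{ll}
\begin{equation}\label{eq:ll}
g^\mu(w)\triangleq\inf_{c\in\mathbb R^M}\ \sup_{b\in\mathbb R^M}\Big\{g(w+c+b)-\frac{\|b\|^2}{2\lambda}+\frac{\|c\|^2}{2\lambda}\Big\}.
\end{equation}

\begin{lemma}[\textbf{Shadowing the adaptation step}]\label{lem:shadow}
Let $\mu\le1/L_{ww}$. Then $g^\mu$ is differentiable, $\|\nabla g^\mu\|\le L_w$, and $v\mapsto v-\mu\nabla g^\mu(v)$ is non-expansive. For all $w,v$ and all $\xi\in\partial g(w)$,
\begin{equation}\label{eq:shadow}
\big\|(w-\mu\xi)-(v-\mu\nabla g^\mu(v))\big\|^2\le\|w-v\|^2+4\mu^2\rho^2 .
\end{equation}
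\end{lemma}

\noindent The analyses in \cite{xiao,hcs} add an error of order $\mu\rho$ to a distance at each step. In \eqref{eq:shadow} the errors add in squares, as in \cite{bassily}, but at scale $\rho$ instead of $L_w$. We now define the reference trajectory by $v_{k,0}=w_{k,0}$ and
\begin{equation}\label{eq:ref}
v_{k,n}=\sum_\ell a_{\ell k}\Big(v_{\ell,n-1}-\mu_n\nabla g_\ell^{\mu_n}(v_{\ell,n-1};z_{\ell,i_{\ell,n}})\Big),\qquad V_k(S)\triangleq\sum_{t=0}^T\omega_tv_{k,t}.
\end{equation}
The agents never compute it. Like $F_k$, the reference output $V_k$ depends only on the samples in $U$. Localizing the iterates around a reference trajectory was used for generalized linear models in \cite{ball}, with a reference that does not depend on the sample.

\begin{definition}[\textbf{On-average model stability} \cite{lei-ying}]
Let $S^{(ji)}$ be obtained from $S$ by replacing $z_{j,i}$ with an independent copy. The stability of agent $k$ is
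\[
\eta_k\triangleq\frac1m\sum_{j,i}\E\|F_k(S)-F_k(S^{(ji)})\|.
\]
\end{definition}

\begin{lemma}[\textbf{Stable reference trajectory}]\label{lem:ref}
Let $\mu_n\le1/L_{ww}$ and fix the indices. For every dataset,
\begin{equation}\label{eq:close}
\|F_k(S)-V_k(S)\|\le2\rho s_2 .
\end{equation}
There are numbers $\gamma_{j,i}\ge0$, independent of the data, with $\sum_{j,i}\gamma_{j,i}\le2L_ws_1$, such that changing $z_{j,i}$ alone moves $V_k$ by at most $\gamma_{j,i}$. Consequently,
\begin{equation}\label{eq:eta}
\eta_k\le\frac{2L_ws_1}{m}+4p_k\rho s_2 .
\end{equation}
\end{lemma}

\noindent The standard inequality $|\egen|\le L_w\eta_k$ charges the displacement \eqref{eq:close} at the full rate $L_w$. To first order, however, the displacement changes $R$ and $R_S$ by almost the same amount. The next lemma makes this precise for the smooth parts. Its proof follows the second-moment method for stable algorithms \cite{fv}, which was applied to gradients in \cite{lei23}.

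\begin{lemma}[\textbf{Gradient agreement at the reference}]\label{lem:grad}
In the setting of Lemma~\ref{lem:ref}, define
\[
\psi_j(v;z)\triangleq\E_{z'\sim\mathcal D_j}\nabla q_j(v;z')-\nabla q_j(v;z),\qquad
Z\triangleq\frac1m\sum_{(j,i)\in U}\psi_j(V_k(S);z_{j,i}).
\]
Then $\E_S\|Z\|\le L_w\sqrt{p_k/m}+4L_{ww}L_ws_1/m$.
\end{lemma}

\begin{theorem}[\textbf{Generalization bound}]\label{thm:upper}
Let Assumption~\ref{as} hold, let $\mu_n\le1/L_{ww}$, and define
\begin{equation}
\Psi(s)\triangleq\min\big\{L_w\rho s,\ \rho^2s+L_{ww}\rho^2s^2\big\}.
\end{equation}
For every combination matrix and every agent $k$, the recursion \eqref{eq:adapt}--\eqref{eq:combine} satisfies both
\begin{align}
|\egen|&\le\frac{2L_w^2s_1}{KN}+4p_kL_w\rho s_2,\label{eq:linear}\\
|\egen|&\le\frac{11L_w^2s_1}{KN}+5p_k\Psi(s_2).\label{eq:main}
\end{align}
\end{theorem}

\noindent For a constant step-size, $s_1=\mu T$ and $s_2=\mu\sqrt T$. Bound \eqref{eq:linear} then keeps the non-adversarial term of \eqref{eq:old} and divides the adversarial term by at least $\sqrt T/2$. Bound \eqref{eq:main} gives
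\begin{equation}
|\egen|\le\frac{11L_w^2\mu T}{KN}+5L_{wx}^2\epsilon^2\big(\mu\sqrt T+L_{ww}\mu^2T\big).
\end{equation}
As an example, take unit Lipschitz constants, $\epsilon\le1$, $T=m$ and $\mu=m^{-1/2}$. Apart from a common term $m^{-1/2}$, the bound \eqref{eq:old} is of order $\epsilon\sqrt m$ and the nonsmooth bounds are of order at least one. Bounds \eqref{eq:linear} and \eqref{eq:main} are of order $\epsilon$ and $\epsilon^2$, respectively.

The proof uses Assumption~\ref{as} only through Lemma~\ref{lem:split}. Taking $q_k=0$, $L_{ww}=0$ and $\rho=L_w$ shows that \eqref{eq:linear} holds for arbitrary convex Lipschitz losses, with no restriction on the step-sizes and no dependence on a spectral gap.

\section{Lower Bounds}

Fix the network, $N$, $T$, the step-sizes, the sampling rule, and positive constants $\epsilon,L_w,L_{ww},L_{wx}$. Let $w_{\ell,0}=0$ for all $\ell$, and let $F_k(S)=w_{k,T}$. Denote by $\Gamma_k$ the supremum of $|\egen|$ over all dimensions, finite label sets, distributions and losses that satisfy Assumption~\ref{as} and have a unique inner maximizer at every model and every possible sample. These problems meet all the hypotheses that \cite{hcs} places on the losses.

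Call an integer $t_0$ a \emph{coverage time} if, with probability at least $1/2$, every agent draws each of its samples during the first $t_0$ iterations. For reshuffling or cyclic passes we may take $t_0=N$. For independent uniform sampling, a union bound allows $t_0=\lceil N\ln(2KN)\rceil$.

\begin{theorem}[\textbf{Lower bound on the generalization gap}]\label{thm:lower}
Suppose that $a_{\ell\ell}>0$ for all $\ell$, and let $t_0$ be a coverage time. Let a nonempty set $J$ of agents and an integer $0\le t_1<T$ satisfy
\begin{equation}\label{eq:cone}
\dist(j,\ell)\le n-t_0\quad\text{whenever}\quad j\in J,\quad t_1<n\le T,\quad \dist(\ell,k)\le T-n+1 .
\end{equation}
Put $s'=(\sum_{n=t_1+1}^T\mu_n^2)^{1/2}$. Then
\begin{equation}\label{eq:lower}
\Gamma_k\ge\max\Big\{\frac{L_w^2s_1}{KN},\ 2^{-10}\,\frac{|J|}{K}\,\Psi(s')\Big\}.
\end{equation}
Over the same class of problems, $\sup\eta_k\ge|J|\rho s'/(32K)$.
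\end{theorem}

\noindent Condition \eqref{eq:cone} says that, after time $t_1$, every agent that can still influence agent $k$ has had time to hear about all the data in $J$. The last assertion shows that $L_w\eta_k$ is linear in $\rho$ in the worst case. Hence no estimate of $\eta_k$, inserted into $|\egen|\le L_w\eta_k$, can yield \eqref{eq:main}.

The proof, in Appendix~\ref{app:lower}, lets the iterates memorize the sample and then move in a direction that is penalized only on unseen data. This plan comes from single-agent nonsmooth lower bounds \cite{feldman,amir,livni,rapid}. Here the memory has to survive averaging with arbitrary weights, the nonsmooth part has to be $\rho$-Lipschitz, and the loss has to arise from a smooth $Q_k$ with a unique worst perturbation.

\begin{corollary}[\textbf{Exact worst-case order}]\label{cor:sharp}
Let $\mu_n=\mu\le1/L_{ww}$ and $a_{\ell\ell}>0$ for all $\ell$.
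\begin{enumerate}
\item[(i)] If the graph is strongly connected with diameter $d_A$ and $T\ge2(t_0+d_A)$, then, up to absolute constants,
\begin{equation}\label{eq:sharp}
\Gamma_k\asymp\frac{L_w^2\mu T}{KN}+\min\Big\{L_w\rho\mu\sqrt T,\ \rho^2\mu\sqrt T+L_{ww}\rho^2\mu^2T\Big\}.
\end{equation}
\item[(ii)] If the graph is undirected, possibly disconnected, and $T\ge4t_0$, then
\begin{equation}\label{eq:balls}
\max\Big\{\frac{L_w^2\mu T}{KN},\ 2^{-12}\nu_k(T/4)\Psi(\mu\sqrt T)\Big\}\le\Gamma_k\le\frac{11L_w^2\mu T}{KN}+5\nu_k(T)\Psi(\mu\sqrt T).
\end{equation}
\end{enumerate}
\end{corollary}

\noindent When $\rho\ll L_w$, the adversarial term in \eqref{eq:sharp} passes through three regimes. It is of order $\rho^2\mu\sqrt T$ until $\mu\sqrt T$ reaches $1/L_{ww}$. It then grows as $L_{ww}\rho^2\mu^2T$ until $\mu\sqrt T$ reaches $L_w/(L_{ww}\rho)$. Only afterwards does it agree with the stability prediction $L_w\rho\mu\sqrt T$.

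\section{Optimization-Generalization Trade-off}\label{sec:trade}

We now combine Theorem~\ref{thm:upper} with the standard analysis of distributed subgradient methods \cite{nedic,cao}, which we repeat in Appendix~\ref{app:excess} to obtain explicit constants. Let $A$ be doubly stochastic and primitive, so that
\[
\tau_A\triangleq\max_k\sum_{t\ge1}\sum_j\big|[A^t]_{jk}-1/K\big|<\infty .
\]

\begin{theorem}[\textbf{Excess risk}]\label{thm:excess}
Let Assumption~\ref{as} hold. Suppose that the indices are independent and uniform, and that all agents start from the same point, within distance $D>0$ of a minimizer $w^\star$ of $R$. For $\mu_n=\mu\le1/L_{ww}$ and $F_k(S)=\frac1T\sum_{t=0}^{T-1}w_{k,t}$,
\begin{equation}\label{eq:excess}
\E R(F_k(S))-R(w^\star)\le\frac{D^2}{2\mu T}+\Big(\frac12+3\tau_A\Big)\mu L_w^2+\frac{11L_w^2\mu T}{KN}+5\Psi(\mu\sqrt T).
\end{equation}
In particular, if
\begin{equation}\label{eq:T}
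T\ge\Big(1+\tau_A+\frac{L_{ww}^2D^2}{L_w^2}\Big)KN+\Big(\frac{\rho}{L_w}\Big)^4(KN)^2
\qquad\text{and}\qquad \mu=\frac{D\sqrt{KN}}{L_wT},
\end{equation}
then the expected excess risk of every agent is at most $22L_wD/\sqrt{KN}$.
\end{theorem}

\noindent With \eqref{eq:old} in place of Theorem~\ref{thm:upper}, the terms $\epsilon\mu T$ and $1/(\mu T)$ sum to at least order $\sqrt\epsilon$. A general nonsmooth term $\mu\sqrt T$ permits the rate $1/\sqrt{KN}$, but only after order $(KN)^2$ iterations. In \eqref{eq:T}, that cost is multiplied by $(\rho/L_w)^4$. Perturbations with $L_{wx}\epsilon\le L_w(KN)^{-1/4}$ therefore change neither the rate nor the order of the iteration count. For larger perturbations, one should hold $\mu T$ fixed and use smaller steps.

\section{Examples of Network Topologies}

We evaluate \eqref{eq:balls} on four families of graphs, corresponding to those simulated in \cite{hcs}. Assume positive self-weights and $T\ge\max\{4t_0,8\}$. In each family $\nu_k(T/4)$ and $\nu_k(T)$ are within an absolute factor of each other. Hence
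\[
\Gamma_k\asymp\frac{L_w^2\mu T}{KN}+\Psi(\mu\sqrt T)\times
\begin{cases}
1&\text{for a complete graph or a star},\\
\min\{1,T/K\}&\text{for a ring},\\
1/K&\text{for isolated agents}.
\end{cases}
\]
The numerical values of the nonzero weights play no role. The factor is smallest for isolated agents because most of $R_S$ consists of samples that cannot influence them. This does not imply a small excess risk; a related effect for smooth losses was noted in \cite{lebars}. The logistic regression experiments in \cite{hcs} show the opposite ordering of the graphs. By \eqref{eq:balls}, an advantage of dense graphs beyond a constant factor can only come from properties of the particular problem that Assumption~\ref{as} does not capture.

\section{Conclusion}

We determined the worst-case generalization gap of multi-pass adversarial diffusion training with convex losses, up to absolute constants. For small perturbations, the adversarial part of the gap is quadratic in the radius, while the instability is linear. The upper bound holds for every horizon. The lower bound requires enough iterations to cover the data and uses a specially constructed loss in exponentially large dimension. The exact order for shorter runs, for moderate dimension and for specific models such as logistic regression remains open.

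\appendix

\section{Proofs of the Lemmas}\label{app:lemmas}

Throughout the appendices, $L=L_w$ and $\beta=L_{ww}$. We use the following standard facts \cite[Sec.~2.1]{nesterov}. If $\chi$ is convex on $\mathbb R^M$ with $(1/\lambda)$-Lipschitz gradient, then
\begin{align}
\chi(u)&\ge\chi(v)+\langle\nabla\chi(v),u-v\rangle+\tfrac\lambda2\|\nabla\chi(u)-\nabla\chi(v)\|^2,\label{eq:f1}\\
\chi(u)&\ge\inf\chi+\tfrac\lambda2\|\nabla\chi(u)\|^2.\label{eq:f2}
\end{align}
Adding \eqref{eq:f1} to the same inequality with $u$ and $v$ exchanged gives co-coercivity. Co-coercivity implies that $u\mapsto u-\mu\nabla\chi(u)$ is non-expansive for $0\le\mu\le2\lambda$. We also use that the Moreau envelope $\inf_c\{f(\cdot+c)+\|c\|^2/(2\lambda)\}$ of a convex $L$-Lipschitz function $f$ is convex and $L$-Lipschitz, with $(1/\lambda)$-Lipschitz gradient.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Pointwise maxima preserve convexity and a common Lipschitz constant, which gives the first claim. If $L_{wx}\epsilon>L$, take $q_k=0$. Otherwise take $q_k(w;z)=Q_k(w;x,y)$. Then $g_k-q_k$ is the maximum over $\|\delta\|\le\epsilon$ of the functions $Q_k(\cdot;x+\delta,y)-Q_k(\cdot;x,y)$, whose gradients have norm at most $L_{wx}\epsilon$.
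\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
The function $u\mapsto\sup_b\{g(u+b)-\|b\|^2/(2\lambda)\}$ is finite, convex and $L$-Lipschitz, and $g^\mu$ is its Moreau envelope. Thus $g^\mu$ is convex and $L$-Lipschitz with $(1/\lambda)$-Lipschitz gradient. Its gradient step is non-expansive because $\mu=3\lambda/2$.

We next show that
\begin{equation}\label{eq:sandwich}
g\le g^\mu\le g+\mu\rho^2 .
\end{equation}
The choice $b=-c$ in \eqref{eq:ll} gives the lower bound. For the upper bound, let $p=\nabla q_k(w;z)$. By Lemma~\ref{lem:split}, for every $d$,
\[
g(w+d)\le g(w)+\langle p,d\rangle+\rho\|d\|+\tfrac\beta2\|d\|^2 .
\]
Choose $c=-\lambda p$ in \eqref{eq:ll} and write $b=\lambda p+d$. Since $1/\lambda-\beta\ge1/(2\mu)$,
\[
g^\mu(w)\le\sup_d\Big\{g(w+d)-\langle p,d\rangle-\frac{\|d\|^2}{2\lambda}\Big\}
\le g(w)+\sup_d\Big\{\rho\|d\|-\frac{\|d\|^2}{4\mu}\Big\}=g(w)+\mu\rho^2 .
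\]

Now fix $w$, $v$ and $\xi\in\partial g(w)$, and put $\chi(u)=g^\mu(u)-g(w)-\langle\xi,u-w\rangle$. By \eqref{eq:sandwich}, $\chi\ge0$ everywhere and $\chi(w)\le\mu\rho^2$. Write $h=\xi-\nabla g^\mu(v)=-\nabla\chi(v)$ and $h_0=\nabla\chi(w)$. From \eqref{eq:f2} we get $\chi(v)\ge\frac\lambda2\|h\|^2$ and $\frac\lambda2\|h_0\|^2\le\mu\rho^2$. Using \eqref{eq:f1} and $\|h+h_0\|^2\ge\frac12\|h\|^2-\|h_0\|^2$, we obtain
\[
\langle h,w-v\rangle\ge\chi(v)-\chi(w)+\tfrac\lambda2\|h+h_0\|^2
\ge\tfrac{3\lambda}4\|h\|^2-2\mu\rho^2=\tfrac\mu2\|h\|^2-2\mu\rho^2 .
\]
Expanding $\|w-v-\mu h\|^2$ proves \eqref{eq:shadow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
By \eqref{eq:shadow} and convexity of the squared norm,
\[
\max_\ell\|w_{\ell,n}-v_{\ell,n}\|^2\le\max_\ell\|w_{\ell,n-1}-v_{\ell,n-1}\|^2+4\mu_n^2\rho^2 .
\]
Hence $\|w_{k,t}-v_{k,t}\|\le2\rho s_2$ for all $t\le T$, which gives \eqref{eq:close}.

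The stability of the reference follows as in the smooth case \cite{richards,lebars}. Run \eqref{eq:ref} on two datasets that differ only at $(j,i)$, and let $d_{\ell,n}$ be the distance between the two models of agent $\ell$. The update is non-expansive when the samples agree, and all gradients have norm at most $L$. Therefore
\[
d_{\ell',n}\le\sum_\ell a_{\ell\ell'}\big(d_{\ell,n-1}+2L\mu_n\mathbf 1\{\ell=j,\ i_{j,n}=i\}\big),\qquad d_{\ell,0}=0 .
\]
Unrolling this recursion shows that we may take
\[
\gamma_{j,i}=2L\sum_{t=0}^T\omega_t\sum_{n=1}^t\mu_n[A^{t-n+1}]_{jk}\,\mathbf 1\{i_{j,n}=i\}.
\]
The indicators sum to one over $i$, and each column of a power of $A$ sums to one. Hence $\sum_{j,i}\gamma_{j,i}\le2Ls_1$.

Finally, replacing $z_{j,i}$ moves $F_k$ by at most $\gamma_{j,i}+4\rho s_2$ if $(j,i)\in U$, and does not move it otherwise. Averaging gives \eqref{eq:eta}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
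By co-coercivity, $v\mapsto\nabla q_j(v;z)-\frac\beta2v$ is $\frac\beta2$-Lipschitz. Hence $\psi_j(\cdot;z)$ is $\beta$-Lipschitz. For fixed $v$ and $z\sim\mathcal D_j$, the vector $\psi_j(v;z)$ has mean zero and second moment at most $L^2$.

Write $a=(j,i)$ and $b$ for distinct elements of $U$. Let $V^a$ be the reference output after $z_a$ is replaced by a fixed deterministic sample, and let $V^{ab}$ be the output after both $z_a$ and $z_b$ are replaced in this way. Put
\[
X_a=\psi_j(V^a;z_a),\qquad X_a^b=\psi_j(V^{ab};z_a).
\]
Lemma~\ref{lem:ref} gives
\begin{equation}\label{eq:ZX}
\Big\|Z-\frac1m\sum_{a\in U}X_a\Big\|\le\frac\beta m\sum_{a\in U}\gamma_a,\qquad\|X_a-X_a^b\|\le\beta\gamma_b .
\end{equation}
Both $X_a$ and $X_a^b$ have mean zero when only $z_a$ is integrated, and $X_b^a$ does not depend on $z_a$. Therefore $\E\langle X_a,X_b^a\rangle=\E\langle X_a^b,X_b^a\rangle=0$. By symmetry, $\E\langle X_a^b,X_b\rangle=0$. It follows that
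\[
\E\langle X_a,X_b\rangle=\E\langle X_a-X_a^b,\ X_b-X_b^a\rangle\le\beta^2\gamma_a\gamma_b .
\]
Thus $\E\|\sum_aX_a\|^2\le|U|L^2+\beta^2(\sum_a\gamma_a)^2$. Combining this with \eqref{eq:ZX}, $|U|\le p_km$ and $\sum_a\gamma_a\le2Ls_1$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The indices are independent of the data, so it suffices to prove both bounds with the indices fixed. Abbreviate $F=F_k(S)$, $V=V_k(S)$, $r=2\rho s_2$ and $E_0=L^2s_1/m$. Define
\[
\Phi(w)=\frac1m\sum_{(j,i)\in U}\big[R_j(w)-g_j(w;z_{j,i})\big].
\]
A sample outside $U$ is independent of $F$ and contributes zero to the expected gap. Hence $\egen=\E\Phi(F)$.

Since $V_k(S^{(ji)})$ has the law of $V$ and is independent of $z_{j,i}$, we have $\E R_j(V)=\E g_j(V_k(S^{(ji)});z_{j,i})$. Lemma~\ref{lem:ref} then gives
\begin{equation}\label{eq:PhiV}
|\E\Phi(V)|\le\frac Lm\sum_{j,i}\gamma_{j,i}\le2E_0 .
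\end{equation}
The function $\Phi$ is $2p_kL$-Lipschitz and $\|F-V\|\le r$. This proves \eqref{eq:linear}.

If $\rho(1+\beta s_2)\ge L$, then $\Psi(s_2)=L\rho s_2$, and \eqref{eq:main} follows from \eqref{eq:linear}. Suppose instead that $\rho(1+\beta s_2)<L$. Then $\beta r\le2L$ and $\Psi(s_2)=\rho^2s_2+\beta\rho^2s_2^2$. By Lemma~\ref{lem:split}, for every $j$ and every sample $z$,
\[
-\rho r\le g_j(F;z)-g_j(V;z)-\langle\nabla q_j(V;z),F-V\rangle\le\rho r+\tfrac\beta2r^2 .
\]
With $F$ and $V$ held fixed, the mean of the middle expression over $z\sim\mathcal D_j$ lies in the same interval. Subtracting its value at $z_{j,i}$ and summing over $U$ yields
\[
|\Phi(F)-\Phi(V)|\le r\|Z\|+p_k\big(2\rho r+\tfrac\beta2r^2\big).
\]
By \eqref{eq:PhiV} and Lemma~\ref{lem:grad},
\[
|\egen|\le2E_0+\frac{4\beta rLs_1}{m}+2L\rho s_2\sqrt{\frac{p_k}{m}}+p_k\big(4\rho^2s_2+2\beta\rho^2s_2^2\big).
\]
The second term is at most $8E_0$. The third is at most $s_2(L^2/m+p_k\rho^2)\le E_0+p_k\rho^2s_2$, because $s_2\le s_1$. Altogether,
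\[
|\egen|\le11E_0+p_k\big(5\rho^2s_2+2\beta\rho^2s_2^2\big),
\]
which implies \eqref{eq:main}. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}}\label{app:lower}

The first term of \eqref{eq:lower} comes from a linear loss, as in \cite{cjy}. Take $M=1$, $x=0$, $y$ uniform on $\{-1,1\}$, and $Q_\ell(w;x,y)=-Lyw-x^2$. The unique worst perturbation is zero, $R=0$, and
\[
w_{k,T}=L\sum_{n=1}^T\mu_n\sum_j[A^{T-n+1}]_{jk}\,y_{j,i_{j,n}} .
\]
Since $R_S(w)=-\frac{Lw}m\sum_{j,i}y_{j,i}$, we get $\egen=L^2s_1/m$.

For the second term, we build a convex loss, compute its trajectory, realize it as an adversarial loss, and evaluate the gap.

\subsection*{Step 1: The loss}

At every agent, $x=0$ and $y$ is uniform on $\mathcal Y=\{1,\dots,Y\}$, where $Y>m^2$. The coordinates $w(n,B)$ of a model are indexed by $1\le n\le T$ and $B\subseteq\mathcal Y$, with basis vectors $e_{n,B}$. We call $w(n,\cdot)$ the $n$-th block.

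Let $a_{\min}$ be the smallest positive entry of $A$, and let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest step-sizes. Set
\[
c=\rho/8,\qquad\kappa=\tfrac12c\,a_{\min}\mu_{\min},\qquad r_0=\rho s'/16 .
\]
Choose $0<\theta_1<\dots<\theta_T$ such that
\begin{equation}\label{eq:theta}
\theta_T\le\min\{\kappa/\mu_{\max},\ c\,2^{-Y/2}\},\qquad
\theta_{n-1}c\mu_{\max}<\theta_n\kappa\quad(2\le n\le T).
\end{equation}
Choosing these numbers in decreasing order of the index shows that $\theta_T$ can be arbitrarily small.

For an agent $\ell$ and a label $y$, put $\sigma_\ell(y)=\{y\}$ if $\ell\in J$, and $\sigma_\ell(y)=\emptyset$ otherwise. Let $\Lambda_\ell(w;y)$ be the maximum of the zero function and the following affine functions of $w$:
\begin{align*}
\text{level }1:&\quad\theta_1\kappa-c\,w(1,\sigma_\ell(y)),\\
\text{level }n\in\{2,\dots,T\}:&\quad\theta_n\sum_{B\in\mathcal F}\big(w(n-1,B)-\kappa\big)-c\,w\Big(n,\ \sigma_\ell(y)\cup\bigcup_{B\in\mathcal F}B\Big),
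\end{align*}
where $\mathcal F$ ranges over all nonempty families of subsets of $\mathcal Y$. By \eqref{eq:theta}, all slopes have norm at most $2c=\rho/4$.

For $\ell\in J$, let $P_{\ell,y}$ be the orthogonal projection onto the coordinates $(n,B)$ with $|B|=|J|N$ and $y\notin B$. For $\ell\notin J$, let $P_{\ell,y}=0$. Let $H$ be the Huber function, equal to $\beta t^2/2$ for $0\le t\le L/(2\beta)$ and to $Lt/2-L^2/(8\beta)$ for larger $t$. Define
\[
f_\ell(w;y)=H(\|P_{\ell,y}w\|),\qquad
h_\ell(w;y)=\Lambda_\ell(w;y)+\frac\rho4\max\Big\{0,\ \|P_{\ell,y}w\|-\frac{r_0}2\Big\}.
\]
Both functions are convex. The first is $L/2$-Lipschitz with $\beta$-Lipschitz gradient, and the second is $\rho/2$-Lipschitz.

\subsection*{Step 2: The trajectory}

Fix any dataset and any indices, and run \eqref{eq:adapt}--\eqref{eq:combine} on the losses $f_\ell+h_\ell$. Let $B^\star$ be the set of training labels held by the agents in $J$. Define $B_{\ell,0}=\emptyset$ and
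\begin{equation}\label{eq:B}
B_{\ell,n}=\sigma_\ell(y_{\ell,i_{\ell,n}})\cup\bigcup_{j:\,a_{j\ell}>0}B_{j,n-1}\ \subseteq\ B^\star .
\end{equation}
We claim that, for $0\le n\le T$, the blocks of $w_{\ell,n}$ with index above $n$ vanish, and that for $1\le t\le n$ and all $B$,
\begin{equation}\label{eq:inv}
\tfrac12u_{\ell,n}(t,B)\le w_{\ell,n}(t,B)\le u_{\ell,n}(t,B),\qquad
u_{\ell,n}(t,B)\triangleq c\mu_t\sum_{j:\,B_{j,t}=B}[A^{n-t+1}]_{j\ell},
\end{equation}
with equality on the right when $t=n$.

The claim at a given time has two consequences for every model $w$ at that time.
\begin{enumerate}
\item[(a)] Each block of $w$ is nonnegative and sums to at most $c\mu_{\max}$. Since also $\kappa\le c\mu_{\max}$, every affine function of level $t$ is at most $\theta_tc\mu_{\max}$ at $w$.
\item[(b)] $P_{\ell,y}w=0$ whenever $y$ is a training label of agent $\ell$. This is trivial for $\ell\notin J$. For $\ell\in J$, a nonzero coordinate of $w$ has $B\subseteq B^\star$. If also $|B|=|J|N$, then $B=B^\star$, which contains $y$.
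\end{enumerate}

The claim is trivial for $n=0$. Assume it for $n-1$, and consider agent $\ell$ at $w=w_{\ell,n-1}$ with its drawn label. By (b), $\nabla f_\ell(w)=0$ and the second term of $h_\ell$ vanishes near $w$. We identify the affine function that attains $\Lambda_\ell$.

Those of level above $n$ are negative, because the blocks they involve vanish. If $n=1$, the level-one function has value $\theta_1\kappa>0$ and is therefore the unique maximizer. If $n\ge2$, block $n-1$ of $w$ is at least $2\kappa$ on the family $\mathcal F^*=\{B_{j,n-1}:a_{j\ell}>0\}$ and is zero elsewhere, while block $n$ is zero. Thus $\mathcal F^*$ is the unique best family at level $n$, with value at least $\theta_n\kappa>0$. By (a) and \eqref{eq:theta}, all lower levels are strictly smaller.

It follows that \emph{$h_\ell$ is affine in a neighborhood of $w$}, with slope
\[
\theta_n\sum_{B\in\mathcal F^*}e_{n-1,B}-c\,e_{n,B_{\ell,n}},
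\]
where the sum is absent for $n=1$. The adaptation step therefore writes $c\mu_n$ at coordinate $(n,B_{\ell,n})$. It lowers each positive entry of block $n-1$ by $\mu_n\theta_n\le\kappa$, which is at most half of that entry, and it changes nothing else. Block $n-1$ satisfied \eqref{eq:inv} with equality on the right before this step, so it still satisfies both inequalities afterwards. The combination step now gives the claim for $n$.

\subsection*{Step 3: Realization as an adversarial loss}

There are finitely many datasets and index sequences, and hence finitely many iterates in Step~2. Let $W$ be a closed ball containing all of them in its interior. Define the finite convex function
\[
\varphi_\ell(p;y)=\max_{u\in W}\{\langle p,u\rangle-h_\ell(u;y)\}.
\]
For $x\in\mathbb R^M$, let $\Pi(x)$ be the projection of $\rho x/(2\epsilon)$ onto the ball of radius $\rho/2$ centered at zero. For $\varsigma>0$, set
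\[
Q_\ell(w;x,y)=f_\ell(w;y)+\langle\Pi(x),w\rangle-\varphi_\ell(\Pi(x);y)-\tfrac\varsigma2\|\Pi(x)\|^2 .
\]
This function is convex in $w$, with gradient $\nabla f_\ell(w;y)+\Pi(x)$. It satisfies Assumption~\ref{as}, because $L/2+\rho/2\le L$ and $\rho/(2\epsilon)\le L_{wx}$.

The map $\Pi$ is a bijection from the perturbation ball onto the ball of radius $\rho/2$. At $x=0$, the adversarial loss is therefore
\begin{equation}\label{eq:real}
g_\ell(w;y)=f_\ell(w;y)+\max_{\|p\|\le\rho/2}\big\{\langle p,w\rangle-\varphi_\ell(p;y)-\tfrac\varsigma2\|p\|^2\big\}.
\end{equation}
The objective is strictly concave in $p$, so the worst perturbation is unique for every $w$. By Danskin's theorem, $g_\ell$ is differentiable, and its gradient is $\nabla f_\ell$ plus the maximizing $p$.

For $u\in W$ we have $\langle p,u\rangle-\varphi_\ell(p;y)\le h_\ell(u;y)$, with equality when $p\in\partial h_\ell(u;y)$. Such subgradients have norm at most $\rho/2$. Hence
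\begin{equation}\label{eq:approx}
|g_\ell-f_\ell-h_\ell|\le\varsigma\rho^2/8\quad\text{on }W .
\end{equation}

Now consider a model $w$ and a label $y$ at which agent $\ell$ takes a step in Step~2, and let $p_0$ be the slope of $h_\ell$ near $w$. For all sufficiently small $\varsigma$, the point $u=w-\varsigma p_0$ lies in $W$ and $p_0\in\partial h_\ell(u;y)$. Then $p_0$ maximizes both
\[
p\mapsto\langle p,u\rangle-\varphi_\ell(p;y)\qquad\text{and}\qquad p\mapsto\varsigma\langle p,p_0\rangle-\tfrac\varsigma2\|p\|^2 .
\]
Their sum is the objective in \eqref{eq:real}, so $\nabla g_\ell(w;y)=\nabla f_\ell(w;y)+p_0$. There are only finitely many such triples $(w,y,\ell)$. Thus, for all sufficiently small $\varsigma$, adversarial diffusion training on $Q_\ell$ follows exactly the trajectories of Step~2.

\subsection*{Step 4: The gap and the stability}

Let $\mathcal E$ be the event that the $|J|N$ training labels in $J$ are distinct and that every agent draws all its samples by time $t_0$. By independence, $\mathbb P(\mathcal E)\ge\frac12(1-m^2/Y)$.

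On $\mathcal E$, the self-loops ensure that $B_{j,t_0}$ contains all labels of agent $j\in J$. By \eqref{eq:B} and the self-loops, $B_{j,t_0}\subseteq B_{\ell,n}$ whenever $\dist(j,\ell)\le n-t_0$. Condition \eqref{eq:cone} therefore gives $B_{\ell,n}=B^\star$ whenever $n>t_1$ and $[A^{T-n+1}]_{\ell k}>0$. By \eqref{eq:inv},
\begin{equation}\label{eq:mass}
w_{k,T}(n,B^\star)\ge c\mu_n/2=\rho\mu_n/16\qquad(t_1<n\le T).
\end{equation}
Consequently, on $\mathcal E$, we have $\|P_{\ell,y}w_{k,T}\|\ge r_0$ for every $\ell\in J$ and every $y\notin B^\star$.

For every dataset, (a), (b) and \eqref{eq:approx} give $R_S(w_{k,T})\le\theta_Tc\mu_{\max}+\varsigma\rho^2/8$. Moreover, $f_\ell+h_\ell\ge0$, and a fresh label lies outside $B^\star$ with probability at least $1-m/Y$. Hence
\[
\egen\ge\frac{|J|}{2K}\Big(1-\frac{m^2}Y\Big)\Big(1-\frac mY\Big)\Big(H(r_0)+\frac{\rho r_0}8\Big)-\theta_Tc\mu_{\max}-\frac{\varsigma\rho^2}4 .
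\]
Since $H(t)\ge\min\{\beta t^2/2,\,Lt/4\}$,
\[
H(r_0)+\frac{\rho r_0}8\ge\min\Big\{\frac{\beta\rho^2s'^2}{512},\ \frac{L\rho s'}{64}\Big\}+\frac{\rho^2s'}{128}\ge2^{-9}\Psi(s').
\]
Letting $\varsigma\to0$, then $\theta_T\to0$, and then $Y\to\infty$ proves \eqref{eq:lower}.

For the stability claim, replace a sample of an agent in $J$ by an independent copy. The label changes with probability $1-1/Y$. If it does and $\mathcal E$ holds, the old label no longer occurs in $J$. By \eqref{eq:inv}, the new output then vanishes at every coordinate $(n,B^\star)$, and by \eqref{eq:mass} the two outputs are at distance at least $r_0$. Therefore $\eta_k\ge\frac{|J|}K\mathbb P(\mathcal E)(1-1/Y)\,r_0$. Letting $Y\to\infty$ gives $\sup\eta_k\ge|J|\rho s'/(32K)$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bounds follow from \eqref{eq:main}. For (i), let $J$ contain all agents and take $t_1=t_0+d_A\le T/2$. Then \eqref{eq:cone} holds.

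For (ii), put $d=\lfloor T/4\rfloor$, $J=\{j:\dist(j,k)\le d\}$ and $t_1=\lfloor3T/4\rfloor$. If $n>t_1$, then $2n>3T/2\ge d+T+t_0$, so $2n\ge d+T+t_0+1$. Since distances are symmetric, any $j$ and $\ell$ as in \eqref{eq:cone} satisfy
\[
\dist(j,\ell)\le d+T-n+1\le n-t_0 .
\]
In both cases $s'\ge\frac12\mu\sqrt T$, and hence $\Psi(s')\ge\frac14\Psi(\mu\sqrt T)$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:excess}}\label{app:excess}

Since $A$ is doubly stochastic, the centroid $\bar w_n=\frac1K\sum_\ell w_{\ell,n}$ satisfies $\bar w_n=\bar w_{n-1}-\frac\mu K\sum_\ell\xi_{\ell,n}$. Unrolling the recursion from the common initial point gives
\[
w_{\ell,n}-\bar w_n=-\mu\sum_{t=1}^n\sum_j\Big([A^{n-t+1}]_{j\ell}-\frac1K\Big)\xi_{j,t},
\qquad\text{so}\qquad\|w_{\ell,n}-\bar w_n\|\le\mu L\tau_A .
\]
With $z=z_{\ell,i_{\ell,n}}$, convexity and the Lipschitz property then imply
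\[
\langle\xi_{\ell,n},\bar w_{n-1}-w^\star\rangle\ge g_\ell(w_{k,n-1};z)-g_\ell(w^\star;z)-3\mu L^2\tau_A .
\]
The indices at time $n$ are uniform and independent of the data and of the past. Hence
\[
\E\|\bar w_n-w^\star\|^2\le\E\|\bar w_{n-1}-w^\star\|^2-2\mu\,\E\big[R_S(w_{k,n-1})-R_S(w^\star)\big]+(1+6\tau_A)\mu^2L^2 .
\]
Summing over $n$, and using convexity of $R_S$ together with $\E R_S(w^\star)=R(w^\star)$, we obtain
\[
\E R_S(F_k(S))-R(w^\star)\le\frac{D^2}{2\mu T}+\Big(\frac12+3\tau_A\Big)\mu L^2 .
\]
Adding \eqref{eq:main} proves \eqref{eq:excess}.

Now assume \eqref{eq:T}, and put $b=\beta D/L$ and $\alpha=\rho/L$. The step-size is admissible, because $\mu\beta=b\sqrt m/T\le1$. Dividing the right side of \eqref{eq:excess} by $LD/\sqrt m$ gives at most
\[
\frac12+\Big(\frac12+3\tau_A\Big)\frac mT+11+\frac{5\alpha^2m}{\sqrt T}+\frac{5b\alpha^2m^{3/2}}T
\le\frac12+3+11+5+\frac52=22 .
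\]
For the last term we used $2b\alpha^2m^{3/2}\le b^2m+\alpha^4m^2\le T$. \qed

\end{document}
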